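\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Tern}{\mathrm{Tern}}

\begin{document}

\title{Error Moments of Sparse Random Embeddings:\\
A Counterexample and a Short Proof\\ of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Error Moments of Sparse Random Embeddings}
\institute{}
\maketitle

\begin{abstract}
We revisit the explicit moment bound for sparse random embeddings stated by
Skorski, Temperoni and Theobald (arXiv:2202.10815, Theorem~1). That theorem
cannot be proved at full strength, because (a) it is \emph{false as stated}: it
fails for the fourth moment, by an unbounded factor. We give (b) a
\emph{corrected bound} of the same form, which is explicit and holds for all
parameters. Its proof takes about a page and uses only term-by-term comparison
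of polynomials and the inequalities of Jensen and Maclaurin. We also prove
(c) the \emph{original bound, with its original constants}, in two ranges: when
at least a third of each column is non-zero, and when the sparsity exceeds an
explicit threshold set by the dispersion of the input.
\end{abstract}

\section{Introduction}

\subsection{Background: Sparse Random Embeddings}
A suitable random $m\times n$ matrix $A$ changes the length of a fixed unit
vector $x$ very little~\cite{JL}, even if it has only $s\ll m$ non-zero entries
per column~\cite{KN}. How small $s$ may be depends on the \emph{dispersion}
$v=\|x\|_\infty$. This tradeoff was determined up to constants
in~\cite{FKL,Jag}, by estimating moments of the error $E(x)=\|Ax\|_2^2-1$.

Skorski, Temperoni and Theobald~\cite{STT} proposed a bound with no hidden
constants. Their main theorem asserts that $\|E(x)\|_d\leqslant Q/s$ for even
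$d$, where
\begin{align*}
1+\sum_{k=1}^{d/2}\binom{d}{2k}\,(T_{2k}/Q)^{2k}=\ee^{\frac{d}{2m}} .
\end{align*}
The numbers $T_{2k}$ are computed from the unit vector $x^*$ whose first entry
is $v$ and whose other entries are equal.

\subsection{Motivation: Which Inputs Are the Hardest?}
The analysis in~\cite{STT} treats $x^*$ as the worst input of dispersion $v$.
For a very sparse matrix, however, large errors come from two heavy coordinates
landing in the same row. The vector $x^*$ has just one heavy coordinate, while
other vectors of the same dispersion have $1/v^2$ of them. This difference
breaks the theorem. A simpler proof therefore has to start from a repaired
statement.

\subsection{Contributions}

\subsubsection{A Counterexample.}
The bound of~\cite{STT} fails for $d=4$, $s=1$, $m=2^{20}$, $n=2^{25}$ and a
vector with $32$ equal non-zero entries. Multiplying the bound by an absolute
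constant does not rescue it (Proposition~\ref{prop:false}).

\subsubsection{A Corrected Bound with a Short Proof.}
Theorem~\ref{thm:main} keeps the equation for $Q$, changes the numbers $T_{2k}$,
and has a factor $\sqrt{\ee}$ in front. It holds for all $n,m,s,v$ and even $d$.
The proof rests on the positivity of the coefficients of the error polynomial,
which lets us remove the dependence between the rows and sum over them in a
single line.

\subsubsection{The Original Bound in Two Ranges.}
Theorem~\ref{thm:orig} establishes the statement of~\cite{STT} unchanged when
$s\geqslant m/3$, and also when $m\geqslant 9d$ and
$s\geqslant v^2\sqrt{md^3}$. The last threshold cannot be lowered by a factor
of $256$.

\subsection{Related Work}

\subsubsection{Analyses of Sparse Embeddings.}
Cohen, Jayram and Nelson~\cite{CJN} and Houen and Thorup~\cite{HoTh} gave new
analyses of the worst-case guarantee of~\cite{KN}. For bounds that depend on
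$v$, the row-by-row approach is due to Jagadeesan~\cite{Jag}, and the use of
decoupling within it follows~\cite{STT}. The closest simplification we know of
is Skorski's~\cite{Sko}. It has four components: a comparison of quadratic with
linear chaos, a comparison of unequal with equal weights, a new proof of
Lata{\l}a's estimate, and bounds on binomial moments. The flat vector in our
counterexample is the hard instance of~\cite{FKL,Jag}. We know of no earlier
report that it refutes the theorem of~\cite{STT}.

\subsubsection{Moments of Sums and of Quadratic Chaos.}
The functional $\prod_r\Ex(1+Z_r/t)^d$ is Lata{\l}a's~\cite{Lat}. Decoupling
by a random subset goes back to Bourgain and Tzafriri~\cite{BT}; see
also~\cite{Ver}. Comparing monomials with those of a matrix with independent
entries is standard in this area~\cite{KN,CJN,Jag}. Comparing even moments with
those of sums of Poisson type is classical for Rosenthal
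inequalities~\cite{PU}. We use these ideas, and prove what we need of them.

\subsubsection{Extremal Weights in Linear Chaos.}
For sums of random signs that are each kept with probability $p$, Havrilla and
Tkocz~\cite{HaTk} proved Schur-concavity of the moments of order at least three
when $p\geqslant 1/2$. They also showed that this restriction is needed for the
third moment. For even moments, the range $p\geqslant1/3$ follows from
Ch\'avez and Sheng~\cite[Theorem~2.5]{CS}, who work with the ultra sub-Gaussian
variables of Nayar and Oleszkiewicz~\cite{NO}. Our Lemma~\ref{lem:concave} is
an inequality of the type studied by Whiteley~\cite{Whi}, and an instance of the
theory of Lorentzian polynomials~\cite{ALOV,BH}. Its proof is the usual
induction of that theory, in the form of the Bochner method~\cite{SvH}.

\section{Corrected Guarantees for Sparse Random Projections}

\subsection{Preliminaries \& Notation}
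Throughout, $n\geqslant 2$, the integer $d$ is positive and even, and
$x\in\mathbb{R}^n$ satisfies $\|x\|_2=1$ and $\|x\|_\infty=v$. In particular,
$nv^2\geqslant1$. For a random variable $X$ we write
$\|X\|_d=(\Ex|X|^d)^{1/d}$.

The law $\Tern(q)$ gives mass $q/2$ to each of $\pm1$ and mass $1-q$ to $0$. Its
odd moments vanish, and its moments of positive even order equal $q$. We set
\begin{align*}
S_q(x)\triangleq\sum_{i=1}^n x_iY_i,\qquad Y_i\sim^{i.i.d.}\Tern(q).
\end{align*}
For a list $T=(T_2,T_4,\ldots,T_d)$ of positive numbers, let
\begin{align}\label{eq:Q}
\Phi_T(t)\triangleq 1+\sum_{k=1}^{d/2}\binom{d}{2k}(T_{2k}/t)^{2k},
\qquad \Phi_T\big(Q(T)\big)=\ee^{\frac{d}{2m}} .
\end{align}
The function $\Phi_T$ decreases from $\infty$ to $1$ on $t>0$, so the second
equation defines $Q(T)$ uniquely. Clearly $Q$ increases with each $T_{2k}$, and
$Q(cT)=c\,Q(T)$ for $c>0$.

\subsection{Construction of the Embeddings}
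The columns of $A$ are independent. Each is supported on a uniformly random set
of $s\leqslant m$ rows, where it carries independent random signs divided by
$\sqrt s$. With $p=s/m$ and $\xi_{r,i}=\sqrt s\,A_{r,i}$, we have
\begin{align}\label{eq:rows}
E(x)\triangleq\|Ax\|_2^2-1=\frac1s\sum_{r=1}^mE_r,\qquad
E_r\triangleq\sum_{i\neq j}x_ix_j\,\xi_{r,i}\,\xi_{r,j}.
\end{align}
The laws of $E(x)$ and $S_q(x)$ do not depend on the signs of the $x_i$, so we
assume $x_i\geqslant0$ from now on.

In this notation, Theorem~1 of~\cite{STT} is the claim
\begin{align}\label{eq:claim}
\|E(x)\|_d\leqslant s^{-1}Q(T^*),\qquad
T^*_{2k}\triangleq4\,\|S_p(x^*)\|_{2k}^2, \tag{$\star$}
\end{align}
where $x^*_1=v$ and $x^*_i=\sqrt{(1-v^2)/(n-1)}$ for $i\geqslant2$. Indeed, the
formula for $T_{n,p,2k}(v)$ in~\cite{STT} is $T^*_{2k}$ with the moment expanded
in powers of $vY_1$. There, $\Tern(p)$ is written as a difference of two
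independent Bernoulli variables of mean $(1-\sqrt{1-2p})/2$. That
representation needs $p\leqslant 1/2$, while \eqref{eq:claim} makes sense for
all $p$.

\subsection{Key Techniques for the Analysis}
The first two lemmas are all that the corrected bound requires. The other two
serve only to recover~\eqref{eq:claim}. Complete proofs are in
Appendix~\ref{app}.

\subsubsection{Reduction to One Decoupled Row.}
Let $Y_i\sim^{i.i.d.}\Tern(p)$, let $I$ be an independent, uniformly random
subset of $\{1,\ldots,n\}$, and put
\begin{align*}
Z\triangleq4\Big(\sum_{i\in I}x_iY_i\Big)\Big(\sum_{j\notin I}x_jY_j\Big).
\end{align*}

\begin{lemma}\label{lem:product}
If $\|Z\|_{2k}\leqslant T_{2k}$ for $k=1,\ldots,d/2$, then
$\|E(x)\|_d\leqslant\sqrt{\ee}\,s^{-1}Q(T)$.
\end{lemma}

\subsubsection{Reduction to Equal Weights.}
We raise every weight to $v$ and make its term correspondingly rarer, so that
the variance is unchanged.

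\begin{lemma}\label{lem:flat}
Let $q=p/(2nv^2)$, and let $B$ be a sum of $n$ independent $\Tern(q)$ variables.
For every integer $k\geqslant1$,
\begin{align*}
\|Z\|_{2k}\leqslant4\,\|S_{p/2}(x)\|_{2k}^2\leqslant4v^2\,\|B\|_{2k}^2 .
\end{align*}
\end{lemma}

\subsubsection{Two Properties of Linear Chaos.}
The first property holds for dense sums. The second compares a sum with small
weights to a Gaussian.

\begin{lemma}\label{lem:concave}
If $p\geqslant1/3$, then for every integer $k\geqslant1$ the function
$\Psi(u)=\|S_p(\sqrt{u_1},\ldots,\sqrt{u_n})\|_{2k}^2$ is concave on
$[0,\infty)^n$.
\end{lemma}

\begin{lemma}\label{lem:gauss}
For $0<q\leqslant1$ and every integer $k\geqslant1$,
\begin{align*}
\Ex S_q(x)^{2k}\leqslant(2k-1)!!\;q\,\big(q+(k-1)v^2/3\big)^{k-1}.
\end{align*}
\end{lemma}

\subsection{Bounds Based on Error Moments}

\begin{theorem}[Corrected Error Moments]\label{thm:main}
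Let $\widehat T_{2k}\triangleq4v^2\|B\|_{2k}^2$, with $B$ as in
Lemma~\ref{lem:flat}. For all $1\leqslant s\leqslant m$, all positive even $d$,
and all $x$ with $\|x\|_2=1$ and $\|x\|_\infty=v$,
\begin{align*}
\|E(x)\|_d\leqslant\sqrt{\ee}\;s^{-1}\,Q(\widehat T).
\end{align*}
The same holds with $\widehat T_{2k}$ replaced by $4\|S_{p/2}(x)\|_{2k}^2$,
which is no larger.
\end{theorem}

Like $T^*$, the list $\widehat T$ depends only on $n,p,v$. It is again given by
moments of a difference of binomials, since $B\sim B'-B''$ with
$B',B''\sim^{i.i.d.}\mathrm{Binom}\big(n,\frac{1-\sqrt{1-2q}}{2}\big)$.

\begin{theorem}[Original Error Moments]\label{thm:orig}
The bound \eqref{eq:claim} holds in each of the following cases:
\begin{enumerate}
\item[(i)] $s\geqslant m/3$, where it even holds with an extra factor
$\sqrt{\ee}/2<0.83$;
\item[(ii)] $m\geqslant9d$ and $s\geqslant v^2\sqrt{md^3}$.
\end{enumerate}
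\end{theorem}

Since $|\|Ax\|_2-1|\leqslant|E(x)|$, Markov's inequality for $E(x)^d$ gives the
following guarantee.

\begin{corollary}[Error Confidence]
Let $d\geqslant\log(1/\delta)$ and $\epsilon=\ee^{3/2}s^{-1}Q(\widehat T)$. Then
$|\|Ax\|_2-1|\leqslant\epsilon$ with probability at least $1-\delta$. In the
cases of Theorem~\ref{thm:orig}, one may also take
$\epsilon=\ee\,s^{-1}Q(T^*)$.
\end{corollary}

\subsection{Discussion}

\begin{remark}[Comparison of the Proofs]
The argument in~\cite{STT} relies on a comparison theorem for negatively
dependent variables, a decoupling inequality, a refinement of Lata{\l}a's
estimate, the Schur--Ostrowski criterion and a theorem of Eaton. In the proof of
Theorem~\ref{thm:main}, the first three are replaced by the two lines
\eqref{eq:product} and~\eqref{eq:jensen}. The last two are replaced by the bound
$x_i^{2j}\leqslant v^{2j-2}x_i^2$ and Maclaurin's inequality. In contrast
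to~\cite{Jag,Sko}, no separate theorem on sums of independent variables is
needed.
\end{remark}

\begin{remark}[Cost of the Correction]
Any valid bound must sometimes exceed~\eqref{eq:claim}. Ours loses nothing in
the variance term, since $\sqrt{\ee}\,\widehat T_2=2\sqrt{\ee}\,p<4p=T_2^*$.
As even moments of $S_q(x)$ increase with $q$, Theorem~\ref{thm:main} also shows
that \eqref{eq:claim} becomes true if we replace $x^*$ by $x$ and multiply by
$\sqrt{\ee}$. We do not know whether that version needs the extra factor.
\end{remark}

\begin{remark}[Computational Efficiency]
The proof of Lemma~\ref{lem:flat} shows that
$\Ex B^{2k}=\sum_{\ell=1}^kc_{k,\ell}\binom n\ell q^\ell$, where $c_{k,\ell}$ is
the coefficient of $t^{2k}/(2k)!$ in $(\cosh t-1)^\ell$. Differentiating twice
gives $c_{k,\ell}=\ell^2c_{k-1,\ell}+\ell(2\ell-1)c_{k-1,\ell-1}$. Hence the
whole list $\widehat T$ takes $O(d^2)$ operations, with no alternating sums.
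\end{remark}

\section{Evaluation on Flat Vectors}

We now refute \eqref{eq:claim} by estimating both of its sides on one family of
inputs.

\begin{proposition}\label{prop:false}
Let $N\geqslant32$ be an integer, and let $d=4$, $s=1$, $m=N^4$, $n=N^5$. Let
$x_i=N^{-1/2}$ for $i\leqslant N$ and $x_i=0$ otherwise. Then
\begin{align*}
\|E(x)\|_4>\sqrt{N/32}\;\cdot s^{-1}Q(T^*).
\end{align*}
\end{proposition}

\begin{proof}
Here $p=N^{-4}$ and $v^2=1/N$.

\emph{The error.} If $A_i$ denotes the $i$-th column, then
$E(x)=\frac2N\sum_{i<j\leqslant N}\langle A_i,A_j\rangle$. Each inner product is
$\pm1$ with probability $p$ and is $0$ otherwise. Every monomial in the entries
of $A$ has non-negative mean, because the mean is zero unless all exponents are
even. We may therefore expand $E(x)^4$ and keep only the terms
$\langle A_i,A_j\rangle^4$:
\begin{align*}
\Ex E(x)^4\geqslant\frac{16}{N^4}\binom N2p\geqslant4N^{-6},
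\qquad\text{so}\qquad\|E(x)\|_4\geqslant\sqrt2\,N^{-3/2}.
\end{align*}

\emph{The claimed bound.} For every unit vector $y$,
\begin{align}\label{eq:fourth}
\Ex S_p(y)^2=p,\qquad\Ex S_p(y)^4=3p^2+p(1-3p)\sum_iy_i^4 .
\end{align}
Thus $\Ex S_p(x^*)^4\leqslant p\big(3p+N^{-2}+\frac1{n-1}\big)\leqslant2N^{-6}$.
This gives $T_2^*=4N^{-4}$ and
$(T_4^*)^4=256\,(\Ex S_p(x^*)^4)^2\leqslant1024\,N^{-12}$. At $t=8N^{-2}$ we get
\begin{align*}
\Phi_{T^*}(t)\leqslant1+6\cdot\frac{16N^{-8}}{64N^{-4}}
+\frac{1024N^{-12}}{4096N^{-8}}=1+\frac{7}{4m}<\ee^{2/m}.
\end{align*}
Hence $Q(T^*)<8N^{-2}$. Finally,
$\sqrt2\,N^{-3/2}/(8N^{-2})=\sqrt{N/32}$. \qed
\end{proof}

For $N=32$ we have $m\geqslant9d$ and $s=v^2\sqrt{md^3}/256$. So the threshold
in Theorem~\ref{thm:orig}(ii) cannot be divided by $256$.

\section{Conclusions}
The main theorem of~\cite{STT} does not hold in general, but an equally explicit
bound of the same form does, and it has a short elementary proof. The original
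statement remains valid in the two ranges of Theorem~\ref{thm:orig}. These
conditions are sufficient; we have not determined the exact set of parameters
for which it holds.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:main}}
Insert either bound of Lemma~\ref{lem:flat} into Lemma~\ref{lem:product}. \qed

\subsection{Proof of Lemma~\ref{lem:product}}
Consider a monomial that involves $\ell$ distinct variables $\xi_{r,i}$. If some
exponent is odd, its mean is zero. Otherwise its mean is the probability that
these $\ell$ entries are all non-zero. This is at most $p^\ell$, because the
columns are independent and $j$ given entries of one column are all non-zero
with probability $\binom sj/\binom mj\leqslant p^j$. So the mean of every
monomial lies between $0$ and its value for independent $\Tern(p)$ entries.

Fix $t>0$. By \eqref{eq:rows}, each $E_r$ is a polynomial in the $\xi_{r,i}$
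with non-negative coefficients. Therefore $\prod_r(1+E_r/t)$ dominates
$\sum_rE_r/t$ coefficient by coefficient, and the same is true of their $d$-th
powers. With $W=\sum_{i\neq j}x_ix_jY_iY_j$, the previous paragraph yields
\begin{align}\label{eq:product}
\Ex\big(sE(x)/t\big)^d\leqslant\Ex\prod_{r=1}^m(1+E_r/t)^d
\leqslant\big(\Ex(1+W/t)^d\big)^m .
\end{align}

An ordered pair $i\neq j$ has $i\in I$ and $j\notin I$ with probability $1/4$,
so $W=\Ex[Z\mid Y_1,\ldots,Y_n]$. Also, $Z$ is symmetric, as one sees by
negating the $Y_i$ with $i\in I$. Since $d$ is even, Jensen's inequality and the
binomial theorem give
\begin{align}\label{eq:jensen}
\Ex(1+W/t)^d\leqslant\Ex(1+Z/t)^d
=\sum_{k=0}^{d/2}\binom d{2k}\frac{\Ex Z^{2k}}{t^{2k}}\leqslant\Phi_T(t).
\end{align}
For $t=Q(T)$ we obtain $\Ex(sE(x)/t)^d\leqslant\ee^{d/2}$, as required. \qed

\subsection{Proof of Lemma~\ref{lem:flat}}
Both inequalities again follow by comparing monomials. The pairs
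$(Y_i\mathbf 1_{i\in I},\,Y_i\mathbf 1_{i\notin I})$ are independent for
different $i$. The two members of a pair have law $\Tern(p/2)$, and their
product is zero. Making them independent thus cannot decrease the mean of any
monomial. Hence $\Ex Z^{2k}\leqslant4^{2k}(\Ex S_{p/2}(x)^{2k})^2$, which is the
first inequality.

Next, let $q_i=px_i^2/(2v^2)\leqslant1/2$, and take independent
$Y_i'\sim\Tern(q_i)$. For $j\geqslant1$ we have
$x_i^{2j}\,p/2\leqslant v^{2j}q_i=\Ex(vY'_i)^{2j}$. Expanding, and grouping the
monomials by the set of variables they contain, we get
\begin{align*}
\Ex S_{p/2}(x)^{2k}\leqslant v^{2k}\,\Ex\Big(\sum_iY_i'\Big)^{2k}
=v^{2k}\sum_{\ell=1}^kc_{k,\ell}\sum_{|J|=\ell}\ \prod_{i\in J}q_i .
\end{align*}
Here $c_{k,\ell}$ is the sum of $\binom{2k}{2j_1,\ldots,2j_\ell}$ over positive
integers with $j_1+\cdots+j_\ell=k$. The $q_i$ have average $q$. Maclaurin's
inequality states that the inner sum is then at most $\binom n\ell q^\ell$, its
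value when all $q_i$ equal $q$. So the right-hand side is at most
$v^{2k}\,\Ex B^{2k}$. \qed

\medskip\noindent
This completes the proof of Theorem~\ref{thm:main}. The remaining subsections
concern~\eqref{eq:claim}.

\subsection{Proof of Theorem~\ref{thm:orig}}
\emph{Case (i).} Order the coordinates so that $x_1=v$, and let $u=(x_i^2)_i$
and $u^*=((x^*_i)^2)_i$. Write $u_I$ for $u$ with the entries outside $I$ set to
zero. The function $\Psi$ of Lemma~\ref{lem:concave} is concave and homogeneous
of degree one, so $\Psi(u_I)+\Psi(u_{I^c})\leqslant\Psi(u)$. It is also
symmetric, and $u^*$ is the average of $u$ over all permutations of the
coordinates $2,\ldots,n$. Hence $\Psi(u)\leqslant\Psi(u^*)$. Given $I$, the two
factors of $Z$ are independent, and so
\begin{align*}
\Ex[Z^{2k}\mid I]^{\frac1{2k}}=4\sqrt{\Psi(u_I)\Psi(u_{I^c})}
\leqslant2\big(\Psi(u_I)+\Psi(u_{I^c})\big)\leqslant2\Psi(u^*)=T^*_{2k}/2 .
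\end{align*}
Now apply Lemma~\ref{lem:product} with $T=T^*/2$.

\medskip\noindent
\emph{Case (ii).} Let $w=1+dv^2/(3p)$ and $\beta=\ee^{d/(2m)}-1$. By
Lemma~\ref{lem:flat}, and Lemma~\ref{lem:gauss} applied to $S_{p/2}(x)$, we may
use Lemma~\ref{lem:product} with
\begin{align*}
T_{2k}^{2k}=\big((2k-1)!!\big)^2(2p)^{2k}w^{2k-2}.
\end{align*}
It suffices to show that $\Phi_T(t)\leqslant1+\beta$ at $t=Q(T^*)/\sqrt{\ee}$,
since then $\sqrt{\ee}\,Q(T)\leqslant Q(T^*)$.

The two hypotheses say that each summand of $w$ is at most $\frac13\sqrt{m/d}$.
Also $\beta\leqslant\frac{18}{17}\cdot\frac d{2m}$, because
$\ee^y-1\leqslant y/(1-y)$ for $0\leqslant y<1$ and $d/(2m)\leqslant1/18$. Thus
\begin{align*}
z\triangleq\ee\beta w^2/2\leqslant2\ee/17<1/3 .
\end{align*}
Since $T_2^*=4p$, the term $k=1$ in \eqref{eq:Q} gives
$\binom d2(4p/Q(T^*))^2\leqslant\beta$. Equivalently,
$d(d-1)(2p/t)^2\leqslant\ee\beta/2$. Finally,
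$\binom d{2k}\leqslant(d(d-1))^k/(2k)!$, and the ratio $((2k-1)!!)^2/(2k)!$
equals $1/2$ for $k=1$ and is at most $3/8$ for $k\geqslant2$. Together these
give
\begin{align*}
\Phi_T(t)-1\leqslant\frac{\ee\beta}2\Big(\frac12+\frac38\sum_{j\geqslant1}z^j\Big)
\leqslant\frac{11\,\ee}{32}\,\beta<\beta ,
\end{align*}
which finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:concave}}
The multinomial theorem and the identity $(2j)!=2^jj!\,(2j-1)!!$ give
\begin{align}\label{eq:F}
\frac{\Ex S_q(\sqrt{u_1},\ldots,\sqrt{u_n})^{2k}}{(2k-1)!!}=F(u)\triangleq
\sum_{j_1+\cdots+j_n=k}\binom k{j_1,\ldots,j_n}\prod_ia_{j_i}u_i^{j_i},
\end{align}
where $a_0=1$ and $a_j=q/(2j-1)!!$ for $j\geqslant1$. The ratios $a_{j+1}/a_j$
are $q,\frac13,\frac15,\ldots$ For $q=p\geqslant1/3$ they do not increase, that
is, $(a_j)$ is log-concave.

We prove by induction on $k$ that $F^{1/k}$ is concave, allowing each coordinate
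its own positive log-concave sequence. The case $k=1$ is linear. For $k=2$,
scale each sequence to start with $1$. Then
$F=(\sum_ib_iu_i)^2-\sum_ic_iu_i^2$ with $b_i>0$ and $c_i\geqslant0$. The claim
follows because $(t,y)\mapsto\sqrt{t^2-\|y\|_2^2}$ is concave on the cone
$t\geqslant\|y\|_2$.

Let $k\geqslant3$. By continuity we may work at a point $u$ with positive
entries. Write $g=\nabla F(u)$ and $H=\nabla^2F(u)$. Concavity of $F^{1/k}$
amounts to
\begin{align}\label{eq:hess}
H\preceq\frac{k-1}k\cdot\frac{gg^\top}F
\end{align}
in the positive semidefinite order. Each $\partial_iF/k$ has the
form~\eqref{eq:F} in degree $k-1$, with the $i$-th sequence shifted by one. By
induction, $\nabla^2\partial_iF\preceq\frac{k-2}{k-1}H_iH_i^\top/g_i$, where
$H_i$ is the $i$-th column of $H$. Multiply by $u_i$, sum over $i$, and use
Euler's identity $\sum_iu_i\nabla^2\partial_iF=(k-2)H$. The result is
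\begin{align*}
H\preceq HDH,\qquad D=\mathrm{diag}\Big(\frac{u_i}{(k-1)g_i}\Big).
\end{align*}
So $M=D^{1/2}HD^{1/2}$ satisfies $M\preceq M^2$, and has no eigenvalue in
$(0,1)$.

Euler's identity also gives $Hu=(k-1)g=D^{-1}u$. Hence $M$ fixes the positive
vector $y=D^{-1/2}u$. All entries of $M$ are positive, so by the
Perron--Frobenius theorem $1$ is its largest eigenvalue and is simple. The other
eigenvalues are therefore at most $0$, and $M\preceq yy^\top/\|y\|_2^2$. Since
$D^{-1/2}y=(k-1)g$ and $\|y\|_2^2=k(k-1)F$, multiplying on both sides by
$D^{-1/2}$ gives~\eqref{eq:hess}. \qed

\subsection{Proof of Lemma~\ref{lem:gauss}}
Take $u_i=x_i^2$ in~\eqref{eq:F}, and write
$F(u)=\sum_{i_1,\ldots,i_k}\prod_{l=1}^k\rho_l\,u_{i_l}$. Here
$\rho_l=a_{j+1}/a_j$, where $j$ counts the occurrences of $i_l$ among
$i_1,\ldots,i_{l-1}$. Thus $\rho_l=q$ for a new index, and $\rho_l\leqslant1/3$
for each of the at most $k-1$ indices already used. Sum over
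$i_k,i_{k-1},\ldots,i_2$ in turn. Each sum contributes a factor of at most
$q+(k-1)v^2/3$, and the last sum, over $i_1$, equals $q$. \qed

\subsection{Analysis of~\cite{STT}}
Two steps of the original argument fail.

The first is Lemma~2 of~\cite{STT} with its Corollary~1, by which $x^*$
maximizes the even moments of $S_p(x)$ among unit vectors of dispersion $v$.
Since $x^*$ minimizes $\sum_ix_i^4$ on this set, \eqref{eq:fourth} shows that
for $p<1/3$ it \emph{minimizes} the fourth moment. The same formula shows that
the threshold $1/3$ in our Lemma~\ref{lem:concave} is sharp.

The second is Lemma~3 of~\cite{STT}, by which
$\|Z_1+\cdots+Z_m\|_d\leqslant t$ for symmetric i.i.d.\ $Z_r$ whenever
$\Ex(1+Z_1/t)^d\leqslant\ee^{d/(2m)}$. Take $d=4$ and $Z_r\sim\Tern(\theta)$,
and let $\theta\to0$. The least such $t$ solves
$\theta(6t^{-2}+t^{-4})=\ee^{2/m}-1$, so
$t^4/\theta\to1/(\ee^{2/m}-1)<m/2$. However,
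$\Ex(\sum_rZ_r)^4\geqslant m\theta$. This is the step at which~\cite{STT}
removes the factor $\sqrt{\ee}$ that we retain.

\begin{thebibliography}{99}

\bibitem{ALOV} N.~Anari, K.~Liu, S.~Oveis Gharan, C.~Vinzant. Log-concave
polynomials III: Mason's ultra-log-concavity conjecture for independent sets of
matroids. arXiv:1811.01600.

\bibitem{BT} J.~Bourgain, L.~Tzafriri. Invertibility of ``large'' submatrices
with applications to the geometry of Banach spaces and harmonic analysis.
\emph{Israel J. Math.} 57, 1987.

\bibitem{BH} P.~Br\"and\'en, J.~Huh. Lorentzian polynomials.
\emph{Ann. of Math.} 192, 2020.

\bibitem{CS} \'A.~Ch\'avez, S.~Sheng. Stability of Khintchine-type inequalities
via log-monotonicity. arXiv:2606.19313, 2026.

\bibitem{CJN} M.~B. Cohen, T.~S. Jayram, J.~Nelson. Simple analyses of the
sparse Johnson--Lindenstrauss transform. \emph{SOSA}, 15:1--15:9, 2018.

\bibitem{FKL} C.~Freksen, L.~Kamma, K.~G. Larsen. Fully understanding the
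hashing trick. \emph{NeurIPS}, 2018.

\bibitem{HaTk} A.~Havrilla, T.~Tkocz. Sharp Khinchin-type inequalities for
symmetric discrete uniform random variables. arXiv:1912.13345.

\bibitem{HoTh} J.~B.~T. Houen, M.~Thorup. A sparse Johnson--Lindenstrauss
transform using fast hashing. arXiv:2305.03110, 2023.

\bibitem{Jag} M.~Jagadeesan. Understanding sparse JL for feature hashing.
\emph{NeurIPS}, 2019. arXiv:1903.03605.

\bibitem{JL} W.~B. Johnson, J.~Lindenstrauss. Extensions of Lipschitz mappings
into a Hilbert space. \emph{Contemp. Math.} 26, 1984.

\bibitem{KN} D.~M. Kane, J.~Nelson. Sparser Johnson--Lindenstrauss transforms.
\emph{J. ACM} 61, 2014.

\bibitem{Lat} R.~Lata{\l}a. Estimation of moments of sums of independent real
random variables. \emph{Ann. Probab.} 25:1502--1513, 1997.

\bibitem{NO} P.~Nayar, K.~Oleszkiewicz. Khinchine type inequalities with optimal
constants via ultra log-concavity. \emph{Positivity} 16:359--371, 2012.

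\bibitem{PU} I.~F. Pinelis, S.~A. Utev. Estimates of the moments of sums of
independent random variables. \emph{Theory Probab. Appl.} 29, 1985.

\bibitem{SvH} Y.~Shenfeld, R.~van Handel. Mixed volumes and the Bochner method.
\emph{Proc. Amer. Math. Soc.} 147, 2019.

\bibitem{Sko} M.~Skorski. Entropy matters: understanding performance of sparse
random embeddings. \emph{ISAAC}, 18:1--18:18, 2022.

\bibitem{STT} M.~Skorski, A.~Temperoni, M.~Theobald. Robust and provable
guarantees for sparse random embeddings. \emph{PAKDD}, 2022. Statements and
numbering refer to the preprint arXiv:2202.10815.

\bibitem{Ver} R.~Vershynin. A simple decoupling inequality in probability
theory. Note, 2011.

\bibitem{Whi} J.~N. Whiteley. Some inequalities concerning symmetric forms.
\emph{Mathematika} 5:49--57, 1958.

\end{thebibliography}
\end{document}
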